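\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PUT}{\mathrm{PUT}}
\allowdisplaybreaks

\begin{document}
\title{Privacy Under Hard Distortion:\\ A Proof by List Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit data disclosure under a \emph{hard distortion} constraint, with privacy measured by \emph{maximal $\alpha$-leakage}. Liao, Kosut, Sankar and Calmon determined the optimal tradeoff and showed that its value and an optimal mechanism are the same for all $\alpha>1$. We prove their theorem directly from the guessing definition of leakage. For $\alpha>1$ the proof uses only the concavity of a power and the expansion of a square. It needs no capacity formula, no divergence, and no appeal to a minimax theorem. The converse is a single attack, guessing from a list, that works against every feasible mechanism and for every $\alpha>1$. The same idea gives the tradeoff for the $f$-divergence-based leakages, on general alphabets as well.
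\end{abstract}

\begin{IEEEkeywords}
Privacy-utility tradeoff, maximal $\alpha$-leakage, hard distortion, list guessing, $f$-divergence.
\end{IEEEkeywords}

\section{Introduction}

A census table or a medical record is worth publishing only if it stays close to the truth, and whatever stays close to the truth reveals something about it. The resulting privacy-utility tradeoff (PUT) has been studied for many privacy measures (e.g., differential privacy \cite{Dwork}, mutual information (MI) \cite{CF}, maximal leakage \cite{IWK}). Liao \emph{et al.} \cite{Hard,Journal} considered maximal $\alpha$-leakage \cite{Tunable} together with a \emph{hard} distortion constraint, which must hold with probability one. Their main theorem \cite[Thm.~4]{Hard} gives the optimal PUT for all $\alpha\in[1,\infty]$. For $\alpha>1$ it equals $-\log q^\star$, where $q^\star$ is the largest probability that one output distribution can give to every distortion ball.

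Their proof starts from the representation of maximal $\alpha$-leakage as a R\'enyi capacity \cite[Thm.~2]{Tunable}. That representation requires solving both guessing problems, the equality of the Arimoto and Sibson capacities, and data processing for Sibson MI. The proof then passes to Hellinger divergence, reorders an $\inf\sup\inf$ by a minimax argument, and solves the inner problem. Other results in the literature can shorten the later steps. One may quote the equality of R\'enyi capacity and radius, itself a minimax theorem \cite[Thm.~34]{vEH}, \cite{Nak}. Alternatively, one may interpolate between orders $1$ and $\infty$, where the least capacity of a channel with prescribed support is known to be a logarithmic fractional packing number \cite{DSW,CLMW} (see also \cite{Liu}). Each of these routes needs both the capacity representation and a duality theorem.

We work with the guessers themselves and show that: (i) under the mechanism of \cite{Hard}, a guesser who sees nothing can imitate one who sees the output, which gives achievability; (ii) a greedy rule selects inputs so that any output is compatible with at most about a fraction $q^\star$ of them; and (iii) guessing among the compatible inputs gives the converse. Appendices~\ref{app:greedy}--\ref{app:main} contain the whole proof. The appendices after them treat the $f$-divergence results of \cite{Hard} and are not needed for the main theorem.

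The ingredients have earlier sources. Step (ii) is an approximate form of the duality between fractional covering and packing. We prove it with Blackwell's quadratic potential \cite{Blackwell}, in the clipped form known as regret matching$^+$ \cite{Tammelin}; obtaining duality from such dynamics is standard \cite{FS}. Step (iii) splits probability into small pieces, as in the shattering construction of \cite{IWK,Tunable}. List decoding was tied to fractional packing by Elias \cite{Elias}. The case $\alpha=1$ is classical \cite{PR,Kostina} and already has a short proof, which we include for completeness. Our contribution is the direct argument for $\alpha>1$.

Sec.~\ref{sec:measures} recalls the leakage measures, and Sec.~\ref{sec:put} states the tradeoffs and the two lemmas behind them. Sec.~\ref{sec:example} applies the list attack to binary datasets.

\section{Maximal $\alpha$-Leakage and Its $f$-Divergence Variants}\label{sec:measures}

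A mechanism $W$ maps the original data $X\sim P_X$ to the disclosed data $Y$. We write $W_x$ for the law of $Y$ given $X=x$, and take $\cX$ to be the support of $P_X$. The alphabets $\cX$ and $\cY$ are finite unless stated otherwise, and $[a,b]$ denotes a range of integers when used for indices.

An adversary tries to guess a finite-valued secret $U$, where $U-X-Y$ is a Markov chain. With $\beta=1-1/\alpha$, its best expected gains with and without $Y$ are
\begin{align*}
G(U|Y)&=\max_{R(\cdot|\cdot)}\E\big[R(U|Y)^\beta\big],\\
G(U)&=\max_{R(\cdot)}\E\big[R(U)^\beta\big],
\end{align*}
where $R$ is the distribution of the guess.

\begin{definition}[{\cite[Def.~5]{Tunable}}]
For $\alpha\in(1,\infty]$, i.e., $\beta\in(0,1]$, maximal $\alpha$-leakage is
\begin{equation}\label{eq:def}
\cL_\alpha^{\max}(X\to Y)=\sup_{U-X-Y}\frac1\beta\log\frac{G(U|Y)}{G(U)}.
\end{equation}
For $\alpha=1$, the limit $\alpha\downarrow1$ is taken inside the supremum.
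\end{definition}

In \cite{Hard} a limit is written at every order. This changes nothing for $\alpha>1$, since both gains are continuous in $\beta\in(0,1]$. At $\alpha=1$ the leakage is $I(X;Y)$.\footnote{By H\"older's inequality, $G(U)=\|P_U\|_\alpha$ and $G(U|Y)=\E\|P_{U|Y}(\cdot|Y)\|_\alpha$. At $\alpha=1$ both equal $1$, with derivatives $-H(U)$ and $-H(U|Y)$. The limit is therefore $I(U;Y)$, which is largest at $U=X$.}

Now let $f:[0,\infty)\to\mathbb R$ be continuous and convex with $f(1)=0$. The $f$-divergence is $D_f(P\|Q)=\int f(dP/dQ)\,dQ\ge0$. As usual, any part of $P$ singular to $Q$ contributes its mass times $f'(\infty)=\lim_{t\to\infty}f(t)/t$.

\begin{definition}[{\cite[Def.~2]{Hard}}]
The distribution-dependent and distribution-independent leakages are
\begin{align*}
\cL_f(X;Y)&=\inf_Q D_f(P_XW\|P_X\times Q),\\
\cL_f^{\max}(X\to Y)&=\sup_P\inf_Q D_f(PW\|P\times Q),
\end{align*}
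where $PW$ is the joint law of input and output, $Q$ is a distribution on $\cY$, and $P$ has the same support as $P_X$.
\end{definition}

For these two leakages we use the identity
\begin{equation}\label{eq:linear}
D_f(PW\|P\times Q)=\int D_f(W_x\|Q)\,dP(x),
\end{equation}
and the binary data processing inequality \cite{LV}: for any event $E$,
\begin{equation}\label{eq:dpi}
D_f(P\|Q)\ge d_f\big(P(E)\|Q(E)\big),
\end{equation}
where $d_f(p\|r)=rf(\frac pr)+(1-r)f(\frac{1-p}{1-r})$ is the divergence between two Bernoulli laws.

\section{Optimal Tradeoffs under Hard Distortion}\label{sec:put}

Fix a distortion function $d$ and a level $D$, and suppose that every ball $B(x)=\{y:d(x,y)\le D\}$ is nonempty. A mechanism is \emph{feasible} if $W_x(B(x))=1$ for all $x\in\cX$. For a leakage $\cL$, let $\PUT_\cL$ be its infimum over feasible mechanisms. Define
\begin{equation}\label{eq:q}
q^\star=\sup_Q\,\inf_x\,Q(B(x)).
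\end{equation}
Let $W^Q$ be the mechanism that conditions $Q$ on the ball:
\begin{equation}\label{eq:mech}
\frac{dW^Q_x}{dQ}(y)=\frac{\mathbf 1(y\in B(x))}{Q(B(x))}.
\end{equation}
Where $Q(B(x))=0$, let $W^Q_x$ agree with some fixed feasible mechanism. The main theorem is the following.

\begin{theorem}[{\cite[Thm.~4]{Hard}}]\label{thm:main}
For maximal $\alpha$-leakage,
\begin{equation}\label{eq:main}
\PUT_{\cL_\alpha^{\max}}=
\begin{cases}
\inf\limits_Q\E\log\dfrac1{Q(B(X))},&\alpha=1,\\[6pt]
-\log q^\star,&\alpha\in(1,\infty].
\end{cases}
\end{equation}
The mechanism $W^{Q^\star}$ is optimal, where $Q^\star$ attains the infimum in \eqref{eq:main} if $\alpha=1$, and the supremum in \eqref{eq:q} if $\alpha>1$.
\end{theorem}

The converse for $\alpha>1$ consists of two lemmas. The first finds inputs whose balls overlap little, and the second turns them into an attack.

\begin{lemma}\label{lem:greedy}
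For every $N\ge1$ there are inputs $x_1,\dots,x_N$, not necessarily distinct, such that each output lies in $B(x_i)$ for at most $Nq^\star+\sqrt{N|\cY|}$ indices $i$.
\end{lemma}

\begin{lemma}\label{lem:list}
Suppose that each output lies in $B(x_i)$ for at most $K$ indices $i\in[1,N]$. Then every feasible mechanism has $\cL_\alpha^{\max}(X\to Y)\ge\log(N/K)$ for all $\alpha>1$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:greedy} and~\ref{app:list}, and the theorem in Appendix~\ref{app:main}.

\begin{remark}
The proof shows why the order drops out. Seeing $Y$ narrows $N$ equally likely candidates to at most $K$. This multiplies the gain by $(N/K)^\beta$, and the factor $1/\beta$ in \eqref{eq:def} removes the exponent. The secret and the guessing rule depend on neither $\alpha$ nor the mechanism.
\end{remark}

For the $f$-divergence variants, we allow $\cX$ and $\cY$ to be Polish spaces. We assume that $\{(x,y):d(x,y)\le D\}$ is measurable and that a feasible mechanism exists. Put
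\begin{equation}\label{eq:g}
g(q)=d_f(1\|q)=f(0)+q\big(f(1/q)-f(0)\big),
\end{equation}
with the limiting value $g(0)=f(0)+f'(\infty)$. The last term in \eqref{eq:g} is the slope of the chord of $f$ from $0$ to $1/q$. Hence $g$ is continuous and non-increasing, with $g(1)=0$. The next two theorems are proved in Appendices~\ref{app:f} and~\ref{app:fmax}.

\begin{theorem}[{\cite[Thm.~2]{Hard}}]\label{thm:f}
$\PUT_{\cL_f}=\inf_Q\E\,g\big(Q(B(X))\big)$. If $Q^\star$ attains this infimum, then $W^{Q^\star}$ is optimal.
\end{theorem}

\begin{theorem}[{\cite[Thm.~3]{Hard}}]\label{thm:fmax}
$\PUT_{\cL_f^{\max}}=g(q^\star)$. If $Q^\star$ attains the supremum in \eqref{eq:q}, then $W^{Q^\star}$ is optimal.
\end{theorem}

\section{Example: List Guessing for Binary Types}\label{sec:example}

In the example of \cite[Sec.~IV]{Hard}, $\cX=\cY=\{0,1\}^n$, and the numbers of zeros in the input and output may differ by at most $m$. Let $N=\lceil\frac{n+1}{2m+1}\rceil$. For each $j\in[0,N-1]$, pick an input with $(2m+1)j$ zeros. These $N$ inputs have disjoint balls, so Lemma~\ref{lem:list} applies with $K=1$.

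Next, let $l=\min\{m,\,n-(2m+1)(N-1)\}$, and for each $j\in[0,N-1]$ pick an output with $l+(2m+1)j$ zeros. Every ball contains exactly one of these outputs, so the uniform distribution $Q$ on them gives each ball probability $1/N$. By Theorem~\ref{thm:main}, the optimal PUT for $\alpha>1$ is $\log N$, and the deterministic mechanism $W^Q$ attains it. This recovers \cite[Thm.~5]{Hard}.

Lists of size one do not always suffice. If $\cX=\cY=\{1,2,3\}$ and $B(x)=\cY\setminus\{x\}$, then any two balls meet. The optimum $\log\frac32$ is obtained with $N=3$ and $K=2$.

\section{Conclusion}

For $\alpha>1$, the hard distortion tradeoff follows from two guessing strategies: (i) a blind guesser who samples an output of its own, and (ii) an informed guesser who picks from the list of compatible inputs. Neither strategy has to be optimal, so the leakage of a general mechanism is never computed. It would be interesting to see whether similar attacks are tight when the distortion bound may fail with small probability.

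\appendix

\subsection{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}

We keep a weight $w_i(y)\ge0$ on each output, starting from $w_0=0$. At step $i$, choose $x_i$ so that $B(x_i)$ carries at most a fraction $q^\star$ of the total weight $w_{i-1}$. Such an input exists by \eqref{eq:q} applied to the normalized weights; any input will do if $w_{i-1}=0$. Set
\[
a_i=\mathbf 1_{B(x_i)}-q^\star,\qquad w_i=\max\{w_{i-1}+a_i,\,0\}.
\]
The choice of $x_i$ says that $\langle w_{i-1},a_i\rangle\le0$. Since $|a_i|\le1$, the Euclidean norms satisfy
\[
\|w_i\|^2\le\|w_{i-1}+a_i\|^2\le\|w_{i-1}\|^2+|\cY|.
\]
Hence, for every $y$,
\begin{align*}
\#\{i:y\in B(x_i)\}-Nq^\star&=\sum_{i=1}^Na_i(y)\\
&\le w_N(y)\le\sqrt{N|\cY|}.
\end{align*}
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:list}}\label{app:list}

Let $\epsilon=\min_xP_X(x)>0$. Generate a secret $U\in[1,N+M]$ from $X$ by
\[
P_{U|X}(i|x)=\frac{\epsilon\,\mathbf 1(x=x_i)}{NP_X(x)},\qquad i\in[1,N].
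\]
These numbers sum to at most one, and the remaining probability is divided equally among the other $M$ values. Thus each $i\le N$ has probability $\epsilon/N$, and each other value has probability at most $1/M$. Moreover, $U=i\le N$ forces $X=x_i$, and hence $Y\in B(x_i)$.

On seeing $y$, guess each index $i$ with $y\in B(x_i)$ with probability $1/K$, and place any leftover probability on $N+1$. This gives
\[
G(U|Y)\ge\epsilon K^{-\beta}.
\]
For any blind guess $R$, concavity of $t\mapsto t^\beta$ gives
\begin{align*}
\E\big[R(U)^\beta\big]&\le\frac\epsilon N\sum_{i\le N}R(i)^\beta+\frac1M\sum_{i>N}R(i)^\beta\\
&\le\epsilon N^{-\beta}+M^{-\beta}.
\end{align*}
Substitute both bounds in \eqref{eq:def} and let $M\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Converse for $\alpha>1$.} By Lemmas~\ref{lem:greedy} and~\ref{lem:list}, every feasible mechanism leaks at least $-\log\big(q^\star+\sqrt{|\cY|/N}\big)$. Let $N\to\infty$.

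\emph{Achievability for $\alpha>1$.} Let $Q^\star$ attain \eqref{eq:q}, and note that $q^\star\ge1/|\cY|>0$. Use the mechanism $W^{Q^\star}$. Given any secret $U$ and any rule $R(\cdot|\cdot)$, let $\bar R(u)=\sum_yQ^\star(y)R(u|y)$. This is the blind guess obtained by applying $R$ to a sample from $Q^\star$. Then
\begin{align}
\E\big[R(U|Y)^\beta\big]&\le\E\Big[\Big(\sum_yP_{Y|U}(y|U)R(U|y)\Big)^{\beta}\Big]\label{eq:a1}\\
&\le(q^\star)^{-\beta}\,\E\big[\bar R(U)^\beta\big]\label{eq:a2}\\
&\le(q^\star)^{-\beta}\,G(U),\nonumber
\end{align}
where
\begin{itemize}
\item \eqref{eq:a1} is concavity of $t\mapsto t^\beta$, applied given $U$;
\item \eqref{eq:a2} holds because $W^{Q^\star}_x(y)\le Q^\star(y)/q^\star$ for all $x$, and $P_{Y|U}(\cdot|u)$ is a mixture of the laws $W^{Q^\star}_x$.
\end{itemize}
By \eqref{eq:def}, the leakage is at most $-\log q^\star$.

\emph{The case $\alpha=1$.} Recall that $I(X;Y)=\min_Q\E\,D(W_X\|Q)$, where $D(\cdot\|\cdot)$ is relative entropy. If $W$ is feasible and $Q(B(x))>0$, then \eqref{eq:mech} gives
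\[
D(W_x\|Q)=D(W_x\|W_x^Q)+\log\frac1{Q(B(x))}.
\]
If $Q(B(x))=0$, both $D(W_x\|Q)$ and the logarithm are infinite. For fixed $Q$, the minimum of $\E\,D(W_X\|Q)$ is therefore $\E\log\frac1{Q(B(X))}$, attained at $W=W^Q$. Now minimize over $Q$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:f}}\label{app:f}

This is essentially the argument of \cite{Hard}. For feasible $W$ and any $Q$,
\begin{equation}\label{eq:row}
D_f(W_x\|Q)\ge g\big(Q(B(x))\big)=D_f(W^Q_x\|Q).
\end{equation}
The inequality is \eqref{eq:dpi} with $E=B(x)$. The equality follows from \eqref{eq:mech} when $Q(B(x))>0$; otherwise $W_x^Q$ and $Q$ are mutually singular and both sides equal $g(0)$. Average over $P_X$ using \eqref{eq:linear}, and take the infimum over $Q$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fmax}}\label{app:fmax}

\emph{Achievability.} By \eqref{eq:linear} and \eqref{eq:row}, the mechanism $W^Q$ leaks at most $g(\inf_xQ(B(x)))$. The infimum of this bound over $Q$ is $g(q^\star)$, and $Q^\star$ attains it when it exists.

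\emph{Converse.} Fix a feasible $W$. We may assume $q^\star<1$, since $g(1)=0$. Let $P_N$ be the empirical distribution of any inputs $x_1,\dots,x_N$. For $0<\eta<1$, the mixture $(1-\eta)P_N+\eta P_X$ has the same support as $P_X$. Using \eqref{eq:linear} and $D_f\ge0$, and letting $\eta\to0$, we get
\begin{equation}\label{eq:emp}
\cL_f^{\max}(X\to Y)\ge\inf_QD_f(P_NW\|P_N\times Q).
\end{equation}

For finite alphabets, take the inputs of Lemma~\ref{lem:greedy}. The event $\{(x,y):y\in B(x)\}$ has probability one under $P_NW$. Under every $P_N\times Q$ it has probability at most $q^\star+\sqrt{|\cY|/N}$. By \eqref{eq:dpi} and \eqref{eq:emp}, the leakage is at least $g(q^\star+\sqrt{|\cY|/N})$ for large $N$. Letting $N\to\infty$ finishes this case.

On infinite alphabets no such inputs need exist. For instance, the balls $B(x)=\{y\ge x\}$ in $\mathbb N$ have $q^\star=0$, yet any finitely many of them meet. The remedy is to list only the \emph{last} $K$ compatible indices. We restart the weights of Lemma~\ref{lem:greedy} at every step, much as for ``sleeping'' experts \cite{FSSW}.

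\begin{lemma}\label{lem:general}
Let $W$ be feasible, let $q^\star<q<1$, and let $K,N$ be integers with $Nq<K\le N$. There are inputs $x_1,\dots,x_N$ and $K$-element lists $L(y)\subseteq[1,N]$, measurable in $y$, such that
\[
\Pr\big(I\notin L(Y)\big)\le\frac N{(K-Nq)^2}
\]
when $I$ is uniform on $[1,N]$ and $Y\sim W_{x_I}$.
\end{lemma}

\begin{proof}
We define bounded functions $w_{i,t}\ge0$ on $\cY$ for $i\le t$. At step $t$, form the finite measure
\[
d\mu_t=\sum_{i<t}w_{i,t-1}\,dW_{x_i}.
\]
Since $q>q^\star$, we can choose $x_t$ with $\mu_t(B(x_t))\le q\,\mu_t(\cY)$. Set $a_t=\mathbf 1_{B(x_t)}-q$, set $w_{t,t}=0$, and for $i<t$ set
\[
w_{i,t}=\max\{w_{i,t-1}+a_t,\,0\}.
\]
Let $\Phi_t=\sum_{i\le t}\int w_{i,t}^2\,dW_{x_i}$, with $\Phi_0=0$. Expanding the square,
\[
\Phi_t\le\Phi_{t-1}+2\int a_t\,d\mu_t+(t-1)\le\Phi_{t-1}+N.
\]
Hence $\E[w_{I,N}(Y)^2]=\Phi_N/N\le N$.

Let $L(y)$ consist of the $K$ largest indices $i$ with $y\in B(x_i)$. If there are fewer than $K$, pad the list with the smallest unused indices. We have $Y\in B(x_I)$ almost surely. So if $I\notin L(Y)$, then $Y\in B(x_t)$ for at least $K$ indices $t>I$, and
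\[
w_{I,N}(Y)\ge\sum_{t>I}a_t(Y)\ge K-Nq.
\]
Markov's inequality for $w_{I,N}(Y)^2$ gives the claim.
\end{proof}

Apply Lemma~\ref{lem:general} with $N$ large and $K=\lceil Nq+N^{2/3}\rceil$. As in the meta-converse \cite{PPV}, we use the event $\{I\in L(Y)\}$ to test the joint law against a product law. Its probability is $p_N\ge1-N^{-1/3}$ under $P_{IY}$, and exactly $K/N$ under every $P_I\times Q$. By \eqref{eq:linear} and \eqref{eq:dpi},
\begin{align*}
D_f(P_NW\|P_N\times Q)&=D_f(P_{IY}\|P_I\times Q)\\
&\ge d_f(p_N\|K/N).
\end{align*}
The last quantity does not depend on $Q$, and it tends to $d_f(1\|q)=g(q)$ as $N\to\infty$. By \eqref{eq:emp}, the leakage is at least $g(q)$. Finally, let $q\downarrow q^\star$. \hfill$\square$

\end{document}
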